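\documentclass[10pt,letterpaper]{article}
\usepackage[text={5.5in,9in},centering]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calU}{\mathcal U}
\newcommand{\dd}{\mathrm d}

\newtheorem{result}{Result}
\newtheorem{proposition}[result]{Proposition}
\newtheorem{lemma}[result]{Lemma}

\title{\bfseries\LARGE What Does a Learned Ratio Cost?\\[2.5mm]
\large Exact and Fast Coverage Rates from Classifier Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A frozen predictor can be recalibrated for a new deployment law by weighting its scores with the
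odds of a domain classifier. For a classifier with log-loss regret $\Delta$, target prior $\rho$,
and clipping level $\gamma$, \citet{mittal} bound the lost coverage by
$(\rho\gamma)^{-1}\sqrt{\Delta/2}$. We compute the worst-case loss exactly, for every $\Delta$,
over classifiers with posterior at most $1-\gamma$. At miscoverage level $\alpha$ it equals
\[
  (1+o(1))\sqrt{\frac{2\alpha(1-\alpha)\Delta}{\rho\gamma}}\qquad(\Delta\to0).
\]
Reweighting therefore cannot avoid a square root. A different calibration rule can. When the true
ratio is one of $K$ candidates bounded by $B$, our rule has training-conditional coverage error of
order
\[
  \frac{\Delta}{\rho\gamma}+\sqrt{\frac{\alpha B}{n}}+\frac{B\log(Kn)}{n}
\]
from $O(n)$ samples, with no assumption on the conditional law of the score. Under
misspecification, only the regret of the best candidate enters through a square root. With a
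fitted classifier the rule attains the minimax rate $\sqrt{\alpha B/n}+B\log K/n$, capped at
$\alpha$, whenever $\alpha n\ge B\log^2n$. Reweighting by a candidate selected from covariates
can lose order $\sqrt{\alpha B\log K/n}$, even with unlimited calibration data.
\end{abstract}

\section{Introduction}

An estimated density ratio is paid for in coverage. A world model calibrated under one policy and
queried under another faces a covariate shift, and weighted conformal prediction corrects that
shift when the ratio is known \citep{tibshirani}. In practice the ratio comes from a classifier
trained to tell source queries from target queries. The coverage of the resulting sets depends on
how well that classifier was trained.

\citet[Result~6]{mittal} quantify the dependence. For a posterior $h$ with values in
$[\gamma,1-\gamma]$, they prove
\begin{equation}
  \PP\{Y\in\calC_{\widehat w_h}(X)\}
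  \ge 1-\alpha-\frac1{\rho\gamma}\sqrt{\frac{\Delta_{\log}(h)}2}.
  \label{eq:source}
\end{equation}
Their argument passes through the $L^1$ error of the ratio, as do other finite-sample guarantees
for estimated weights \citep{leicandes,wanggoel,pournaderiA}. That route does not say whether
\eqref{eq:source} is the true cost of reweighting, or whether reweighting is the best use of the
classifier.

We answer the first question with a formula. Result~\ref{res:exact} gives the smallest coverage
compatible with a given regret. The dependence on $\rho\gamma$ improves to
$(\rho\gamma)^{-1/2}$, and a factor $\sqrt{\alpha(1-\alpha)}$ appears. At the strongest shift
studied by Mittal and Gupta, the guarantee rises from 64\% to 87\% at nominal 90\%, with the same
prediction sets.

We answer the second with a new rule. It imputes scores so that no candidate ratio can separate
them from the real ones, and uses them to cancel the first-order effect of ratio error.
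Result~\ref{res:fast} shows that its error is linear in the regret. Result~\ref{res:minimax}
shows that the rate is optimal jointly in the level, the ratio bound, the number of candidates,
and the sample size. Second-order dependence on a single learned nuisance is known for some
scalar parameters \citep{wangshah,guetal,gu}; Section~\ref{sec:related} describes what we take
from that work and from online learning.

\section{Regret controls the root of the ratio}
\label{sec:setup}

Source pairs $(X,Y)$ follow $P$ and target pairs follow $Q$. The two laws have the same
conditional law of $Y$ given $X$, and $w=\dd Q_X/\dd P_X$ exists. It may be unbounded. A fixed
measurable function $r$ defines the real-valued score $R=r(X,Y)$.

A domain sample consists of a label $D\sim\operatorname{Bern}(\rho)$, $\rho\in(0,1)$, and a
covariate drawn from $Q_X$ if $D=1$ and from $P_X$ otherwise. Its covariate law is
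$M=(1-\rho)P_X+\rho Q_X$. With $b=(1-\rho)/\rho$, the Bayes posterior is $\eta=w/(w+b)$. Fix
$\gamma\in(0,1)$. A \emph{classifier} is a measurable map $h$ into $[0,1-\gamma]$; we impose no
lower clip. Its weight and regret are
\[
  \widehat w_h=b\,\frac{h}{1-h},
  \qquad
  \Delta_{\log}(h)=\EE_M\kl(\eta\|h),
\]
where $\kl$ is the relative entropy between Bernoulli laws. Every such weight lies in $[0,B]$,
where
\[
  B=\frac{(1-\rho)(1-\gamma)}{\rho\gamma}.
\]
Classifiers are fixed, or fitted on separate data on which we condition. We write
$v=\widehat w_h$ throughout.

Given iid source pairs with scores $R_1,\dots,R_n$, the weighted conformal set is
$\calC_v(x)=\{y:r(x,y)\le q_v(x)\}$. Here $q_v(x)$ is the $(1-\alpha)$ quantile of the probability
measure proportional to $\sum_iv(X_i)\delta_{R_i}+v(x)\delta_{+\infty}$, or $+\infty$ if all
weights vanish, and $\alpha\in(0,1)$. Let $e(x)$ be the probability that $Y\notin\calC_v(x)$ given
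$X=x$, averaged over the calibration sample. The target miscoverage is $\beta=\EE_P[we]$.

We use one fact about these sets. If $0<Z:=\EE_Pv<\infty$, they cover an independent test pair
with law $(v/Z)\,P$ with probability at least $1-\alpha$ \citep{tibshirani}. Equivalently,
\begin{equation}
  \alpha':=\EE_P[ve]/Z\le\alpha.
  \label{eq:valid}
\end{equation}
Finite regret forces $v>0$ almost everywhere on $\{w>0\}$, and hence $Z>0$.

We measure ratio error by
\[
  \calE(h)=\EE_P\bigl(\sqrt w-\sqrt{\widehat w_h}\bigr)^2.
\]
The cancellation that Mittal and Gupta found for the $L^1$ error has a counterpart for $\calE$.

\begin{lemma}[Root-ratio identity]
\label{lem:root}
Let $A_h=\sqrt{\eta h}+\sqrt{(1-\eta)(1-h)}$. Then
\[
  \calE(h)=\frac1\rho\,\EE_M\!\left[\frac{1-A_h^2}{1-h}\right]
  \le\frac1\rho\,\EE_M\!\left[\frac{\kl(\eta\|h)}{1-h}\right]
  \le\frac{\Delta_{\log}(h)}{\rho\gamma}.
\]
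\end{lemma}

\begin{proof}
Expanding both squares gives $(\sqrt{\eta(1-h)}-\sqrt{h(1-\eta)})^2=1-A_h^2$. Therefore
$(\sqrt w-\sqrt v)^2=b(1-A_h^2)/\{(1-\eta)(1-h)\}$, and the identity follows from
$\dd P_X/\dd M=(1-\eta)/(1-\rho)$. Jensen's inequality gives
$\kl(\eta\|h)\ge-2\log A_h\ge1-A_h^2$. Finally, $1-h\ge\gamma$.
\end{proof}

\begin{proposition}[Closed-form penalty]
\label{prop:closed}
If $\Delta_{\log}(h)<\infty$, then
\[
  \beta-\alpha\le\min\Bigl\{\sqrt{\calE(h)},\;2\sqrt{\alpha\,\calE(h)}+\calE(h)\Bigr\}.
\]
\end{proposition}

\begin{proof}
Let $\lambda\sqrt v$ be the projection of $\sqrt w$ onto the span of $\sqrt v$ in $L^2(P)$. Then
$A=\lambda\sqrt Z\in[0,1]$ is the Hellinger affinity between $Q$ and $(v/Z)P$, and
$1-A^2=\|\sqrt w-\lambda\sqrt v\|^2\le\calE(h)$. Total variation is at most $\sqrt{1-A^2}$, so
\eqref{eq:valid} gives the first bound. The triangle inequality gives the second:
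\[
  \sqrt\beta=\|\sqrt{we}\|\le\lambda\|\sqrt{ve}\|+\sqrt{\calE(h)}\le\sqrt\alpha+\sqrt{\calE(h)}.
  \qedhere
\]
\end{proof}

The hypotheses of \eqref{eq:source} force $\gamma\le1/2$, so the first bound is already smaller
than the penalty in \eqref{eq:source} by a factor of at most $\sqrt{2\rho\gamma}<1$. The middle
expression in Lemma~\ref{lem:root} does not involve $\gamma$, and supplies a localization of the
kind suggested in the discussion of \citet{mittal}.

\section{Computing the worst-case coverage}
\label{sec:exact}

For $\beta\in[\alpha,1]$ and $\Delta\ge0$, define
\begin{align*}
  J(\beta)&=\min_{\nu\in[\alpha,\beta]}
  \left\{\kl(\beta\|\nu)+\log\frac{1-\gamma e^{-\kl(\alpha\|\nu)}}{1-\gamma}\right\},\\
  \Psi(\Delta)&=\sup\{\beta\in[\alpha,1]:\rho J(\beta)\le\Delta\}.
\end{align*}
We have $J(\alpha)=0$ and $J(\beta)>0$ for $\beta>\alpha$. The function $J$ is nondecreasing,
because for $\beta'<\beta$ replacing $(\beta,\nu)$ by $(\beta',\min\{\nu,\beta'\})$ increases
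neither term. We show that $\rho J(\beta)$ is the least regret that can produce miscoverage
$\beta$.

Put $c=\gamma/(1-\gamma)$ and
\[
  \Lambda(x,y)=x\log\frac{x}{(1-\gamma)(x+y)}+y\log\frac{y}{\gamma(x+y)},\qquad x,y\ge0.
\]
This function is positively homogeneous, and it is convex by the log-sum inequality. Direct
substitution verifies two identities for $s>0$, $k\ge0$, and $a,\beta\in[0,1]$:
\begin{align}
  \Lambda(\beta,sa)+\Lambda(1-\beta,s(1-a))
  &=\Lambda(1,s)+\min_{\nu\in[0,1]}\{\kl(\beta\|\nu)+s\kl(a\|\nu)\},\label{eq:id1}\\
  \Lambda(1,s)+sk
  &=\log\frac{1-\gamma e^{-k}}{1-\gamma}
   +(1+s)\kl\Bigl(\frac{s}{1+s}\Big\|\gamma e^{-k}\Bigr).\label{eq:id2}
\end{align}
The minimum in \eqref{eq:id1} is attained at $\nu=(\beta+sa)/(1+s)$.

\begin{proposition}[Undercoverage requires regret]
\label{prop:necessary}
If the miscoverage satisfies $\beta>\alpha$, then $\Delta_{\log}(h)\ge\rho J(\beta)$.
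\end{proposition}

\begin{proof}
We may assume that the regret is finite, and ignore points where $v=w=0$. Substituting
$\eta=w/(w+b)$, $h=v/(v+b)$, and $\dd M/\dd P_X=\rho(w+b)$ gives
\[
  \frac{\Delta_{\log}(h)}\rho=\EE_PG(b),
  \qquad
  G(t)=w\log\frac wv-(w+t)\log\frac{w+t}{v+t}.
\]
With $z=(w+t)/(v+t)$, we have $G'(t)=z-1-\log z\ge0$. The constraint $h\le1-\gamma$ says that
$b\ge cv$. Hence $G(b)\ge G(cv)=\Lambda(w,cv)$, with equality where $h=1-\gamma$.

Set $s=cZ$. Homogeneity and Jensen's inequality yield
\begin{equation}
\begin{aligned}
  \frac{\Delta_{\log}(h)}\rho
  &\ge\EE_P\Lambda(we,cve)+\EE_P\Lambda\bigl(w(1-e),cv(1-e)\bigr)\\
  &\ge\Lambda(\beta,s\alpha')+\Lambda\bigl(1-\beta,s(1-\alpha')\bigr).
\end{aligned}
\label{eq:jensen}
\end{equation}
Let $\nu=(\beta+s\alpha')/(1+s)\in(\alpha',\beta)$. By \eqref{eq:id1}, and by \eqref{eq:id2} with
$k=\kl(\alpha'\|\nu)$, the right side is at least
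\[
  \kl(\beta\|\nu)+\log\frac{1-\gamma e^{-\kl(\alpha'\|\nu)}}{1-\gamma}.
\]
If $\nu\ge\alpha$, then $\kl(\alpha'\|\nu)\ge\kl(\alpha\|\nu)$ by \eqref{eq:valid}, so this is at
least $J(\beta)$. If $\nu<\alpha$, it is at least $\kl(\beta\|\alpha)\ge J(\beta)$.
\end{proof}

From here on we assume $B\ge1$, that is, $\rho\le1-\gamma$. Otherwise no admissible weight has
mean one.

\begin{proposition}[Extremal shift]
\label{prop:attain}
For each $\beta\in[\alpha,1)$, there are $P$, $Q$, a score, and a classifier with
$\Delta_{\log}(h)\le\rho J(\beta)$ whose miscoverage tends to $\beta$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $\nu$ attain $J(\beta)$, put $k=\kl(\alpha\|\nu)$, and choose $s$ with
$s/(1+s)=\gamma e^{-k}$. Then $s\le c$, so $p=s/b\le1/B\le1$.

The covariate space is $[0,1]\cup\{*\}$, with $R=X$ on $[0,1]$ and $R=0$ at $*$. The law $P_X$
spreads mass $p$ uniformly over $[0,1]$ and puts the rest at $*$. The law $Q_X$ spreads mass
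$\beta$ uniformly over $(1-\alpha,1]$ and mass $1-\beta$ uniformly over $[0,1-\alpha]$. Take
$h=1-\gamma$ on $[0,1]$ and $h(*)=0$.

On $[0,1]$ we have $cv=b$, and $w$ is constant on each of the two subintervals. Thus
\[
  \frac{\Delta_{\log}(h)}\rho=\Lambda(\beta,s\alpha)+\Lambda(1-\beta,s(1-\alpha))
  \le\Lambda(1,s)+\kl(\beta\|\nu)+sk=J(\beta),
\]
by \eqref{eq:id1} and \eqref{eq:id2}. The calibration points in $[0,1]$ have equal weights and
uniform scores, and all others have weight zero. The threshold tends to $1-\alpha$ almost surely,
so the miscoverage tends to $Q(R>1-\alpha)=\beta$.
\end{proof}

\begin{result}[Exact worst-case coverage]
\label{res:exact}
For every calibration size and every classifier with $\Delta_{\log}(h)\le\Delta$,
\[
  \PP_{P^n\otimes Q}\{Y\in\calC_{\widehat w_h}(X)\}\ge1-\Psi(\Delta).
\]
The infimum of the left side over all $n$, $P$, $Q$, scores, and such classifiers equals
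$1-\Psi(\Delta)$. For fixed $\alpha,\rho,\gamma$ and $\Delta\to0$,
\begin{equation}
  \Psi(\Delta)=\alpha+(1+o(1))\sqrt{\frac{2\alpha(1-\alpha)\Delta}{\rho\gamma}}.
  \label{eq:expansion}
\end{equation}
\end{result}

\begin{proof}
The first two claims follow from Propositions~\ref{prop:necessary} and~\ref{prop:attain} and the
monotonicity of $J$. As $\beta\downarrow\alpha$, the expression minimized in $J$ is
\[
  (1+o(1))\,\frac{(\beta-\nu)^2+c(\nu-\alpha)^2}{2\alpha(1-\alpha)}
\]
uniformly over $\nu\in[\alpha,\beta]$. The numerator has minimum $\gamma(\beta-\alpha)^2$.
Inverting gives \eqref{eq:expansion}.
\end{proof}

Restoring the lower clip $h\ge\gamma$ gains little. For $\rho=1/2$, Appendix~\ref{app:clip} shows
that the leading constant then remains at least $\sqrt{1-\gamma}$ times the one in
\eqref{eq:expansion}.

The strongest shift in \citet{mittal} has $\rho=1/2$, $\gamma=0.05$, and reported regret
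$8.29\times10^{-5}$. At this regret and $\alpha=0.1$, formula \eqref{eq:source} evaluates to
64.2\% (their table lists 66.5\%). Proposition~\ref{prop:closed} gives 86.0\%, and numerical
evaluation of Result~\ref{res:exact} gives 87.3\%.

\section{Removing the square root}
\label{sec:fast}

We keep the predictor, the score, and the form $\{y:r(x,y)\le q\}$ of the set, and change how $q$
is chosen. Write $T(t)=Q(R>t)$. We assess a threshold by
\[
  \err_\alpha(q)=\max\{0,\;Q(R>q)-\alpha,\;\alpha-Q(R\ge q)\}.
\]
For scores without atoms, this is the absolute difference between $1-\alpha$ and the coverage of
the deployed set. It penalizes overcoverage as well as undercoverage.

Let $\calH$ be a library of $K$ classifiers containing $h$. The rule uses three source samples and
one sample of target covariates, all independent and each of size $n$. It has no tuning
parameter.

\subsection{Imputing scores}

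The scores in the first source sample, together with $+\infty$, form a grid $\calG$. Let
$\calU=\{0\}\cup\{\widehat w_g:g\in\calH\}$. For each $u\in\calU$, sign $\sigma\in\{-1,1\}$, and
finite $t\in\calG$, define a test
\[
  \phi(x,\tau)=\frac{\sigma\,(u(x)-v(x))\,\ind\{\tau>t\}}{4B}.
\]
There are at most $4Kn$ tests. Give each the initial weight $W_0(\phi)=1$, and pass once through
the second source sample $(X_i,R_i)_{i\le n}$. At step $i$, let $\psi_i(x)$ be the smallest
$\tau\in\calG$ that maximizes $\sum_\phi W_{i-1}(\phi)\phi(x,\tau)$. Then set
\[
  \xi_i(\phi)=\phi(X_i,R_i)-\phi(X_i,\psi_i(X_i)),
  \qquad
  W_i(\phi)=W_{i-1}(\phi)\bigl(1+\xi_i(\phi)\bigr).
\]
The imputed tail probability, the true tail indicator, and their difference are
\[
  f_t(x)=\frac1n\sum_{i=1}^n\ind\{\psi_i(x)>t\},
  \qquad y_t=\ind\{R>t\},
  \qquad z_t=y_t-f_t(X).
\]
Below, $\EE_P$ integrates over a fresh source pair with $f_t$ held fixed.

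\begin{lemma}[Imputed scores pass every test]
\label{lem:impute}
Fix $u\in\calU$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\in\calG$,
\[
  \bigl|\EE_P[(u-v)z_t]\bigr|
  \le\frac{\EE_P[(u-v)^2|z_t|]}{2B}+\frac{4B}{n}\log\frac{8Kn^2}{\delta}.
\]
\end{lemma}

\begin{proof}
We condition on the grid. The case $t=+\infty$ is trivial. Rounding $R_i$ up to the grid changes
no test value, so the choice of $\psi_i$ gives $\sum_\phi W_{i-1}(\phi)\xi_i(\phi)\le0$. The total
weight never increases. Since $|\xi_i|\le1/4$, all weights are positive, and therefore
$W_n(\phi)\le4Kn$ for every test.

Fix a test. Let $\mu_i$ and $m_i$ be the conditional expectations of $\xi_i$ and $\xi_i^2$ given
the first $i-1$ pairs. From $(1+\xi)^{-1}\le1-\xi+2\xi^2$, the conditional expectation of
$(1+\xi_i)^{-1}$ is at most $\exp(-\mu_i+2m_i)$. Hence $\exp\{\sum_i(\mu_i-2m_i)\}/W_n(\phi)$ has
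expectation at most one. By Markov's inequality, with probability at least $1-\delta/(2n)$,
\[
  \sum_{i=1}^n(\mu_i-2m_i)\le\log(4Kn)+\log(2n/\delta).
\]
Because $y_t\in\{0,1\}$, the average over $i$ of $(y_t-\ind\{\psi_i(X)>t\})^2$ equals $|z_t|$. Thus
\[
  \frac1n\sum_i\mu_i=\frac{\sigma\,\EE_P[(u-v)z_t]}{4B},
  \qquad
  \frac1n\sum_im_i=\frac{\EE_P[(u-v)^2|z_t|]}{16B^2}.
\]
A union bound over the at most $2n$ pairs $(\sigma,t)$ completes the proof.
\end{proof}

The left side is linear in $u-v$, while the first term on the right is quadratic. Nothing here
requires $f_t$ to approximate the conditional tail probability of the score.

\subsection{Correcting the threshold}

Let $(X_i',R_i')$ be the third source sample, and let $X_i''$ be the target covariates. We define
\begin{align}
  \widehat T(t)&=\frac1n\sum_{i=1}^nf_t(X_i'')
   +\frac1n\sum_{i=1}^nv(X_i')\bigl(\ind\{R_i'>t\}-f_t(X_i')\bigr),\label{eq:That}\\
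  \widehat q&=\min\{q\in\calG:\widehat T(t)\le\alpha\text{ for all }t\in\calG,\ t\ge q\}.
  \label{eq:qhat}
\end{align}
The minimum exists because $\widehat T(+\infty)=0$. The following maximal inequality controls the
sampling error; its proof is in Appendix~\ref{app:maximal}.

\begin{lemma}[Uniform tail deviation]
\label{lem:maximal}
Let $O_1,\dots,O_n$ be iid, and let $F_t(o)=V(o)\,m^{-1}\sum_{j=1}^m\ind\{S_j(o)>t\}$ for fixed
measurable functions $S_j$ and $V$, with $0\le V\le B$. Fix a finite set $\calG$ and
$t_0\in\calG$. With probability at least $1-\delta$,
\[
  \max_{t\in\calG,\,t\ge t_0}\Bigl|\frac1n\sum_iF_t(O_i)-\EE F_t\Bigr|
  \le4\sqrt{\frac{B\,\EE[F_{t_0}]\log(4/\delta)}{n}}+\frac{2B\log(4/\delta)}n.
\]
\end{lemma}

\begin{result}[Coverage error linear in regret]
\label{res:fast}
Let $\calE_*=\min_{g\in\calH}\calE(g)$. There is a universal constant $C$ such that, for every
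$\delta\in(0,1)$, with probability at least $1-\delta$,
\[
  \err_\alpha(\widehat q)\le C\left[\calE(h)+\sqrt{\alpha\,\calE_*}
  +\sqrt{\frac{\alpha B\log(2/\delta)}n}+\frac{B\log(2Kn/\delta)}n\right].
\]
Here $\calE(h)\le\Delta_{\log}(h)/(\rho\gamma)$ and
$\calE_*\le\min_{g\in\calH}\Delta_{\log}(g)/(\rho\gamma)$. In particular, $\calE_*=0$ when
$\eta\in\calH$.
\end{result}

\begin{proof}
We write $\lesssim$ for inequality up to a universal constant. We allow total failure probability
$9\delta$; rescaling $\delta$ changes only $C$. Let $u$ be the weight of a classifier attaining
$\calE_*$, and put
\[
  s=\calE_*+\frac{B\log(2/\delta)}n,
  \qquad
  \kappa=\calE(h)+\frac{B\log(2Kn/\delta)}n,
\]
so that $s\le\kappa$. We apply Lemma~\ref{lem:impute} to $u$ and to $0$. Its last term is
$\lesssim\kappa$.

\emph{Tail masses.} For $x,x'\ge0$,
\begin{equation}
  x\le2x'+2\bigl(\sqrt x-\sqrt{x'}\bigr)^2.
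  \label{eq:swap}
\end{equation}
Hence $\EE_P[vy_t]\le2T(t)+2\calE(h)$. Lemma~\ref{lem:impute} at $0$, with $v^2\le Bv$ and
$|z_t|\le y_t+f_t$, gives
\[
  \EE_P[vf_t]-\EE_P[vy_t]\le\tfrac12\EE_P[v(y_t+f_t)]+O(\kappa).
\]
It follows that $\EE_P[vf_t]\lesssim T(t)+\kappa$. We use \eqref{eq:swap} to pass from $v$ to $w$
and then from $w$ to $u$, and obtain, for all $t\in\calG$,
\begin{equation}
  \EE_P[(w+u+v)(y_t+f_t)]\lesssim T(t)+\kappa.
  \label{eq:mass}
\end{equation}

\emph{Bias.} Given the first two samples, the mean of $\widehat T(t)$ is
\[
  \EE_P[wf_t+vz_t]=T(t)-\EE_P[(w-u)z_t]-\EE_P[(u-v)z_t].
\]
Since $u,v\le B$, we have $\EE_P(u-v)^2\le4B\,\EE_P(\sqrt u-\sqrt v)^2\le16B\,\calE(h)$.
Lemma~\ref{lem:impute} therefore gives $|\EE_P[(u-v)z_t]|\lesssim\kappa$. By Cauchy--Schwarz and
\eqref{eq:mass},
\[
  |\EE_P[(w-u)z_t]|
  \le\sqrt{\calE_*\,\EE_P[(\sqrt w+\sqrt u)^2z_t^2]}
  \lesssim\sqrt{\calE_*\,(T(t)+\kappa)}.
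\]

\emph{Sampling error.} Let $t_0\in\calG$ be determined by the first sample. Conditionally on the
first two samples, we apply Lemma~\ref{lem:maximal} to the three averages in \eqref{eq:That}.
Their means at $t_0$ are $\EE_P[wf_{t_0}]$, $\EE_P[vy_{t_0}]$, and $\EE_P[vf_{t_0}]$, each bounded
by \eqref{eq:mass}. We add the bias, and use $s\le\kappa$ and the monotonicity of $T$. Outside a
further event of probability $3\delta$,
\begin{equation}
  \max_{t\in\calG,\,t\ge t_0}|\widehat T(t)-T(t)|\le C_1\bigl(\sqrt{s\,T(t_0)}+\kappa\bigr),
  \label{eq:uniform}
\end{equation}
with $C_1$ universal. We use this at two points. Set
$\varepsilon=2C_1(\sqrt{\alpha s}+\kappa)+C_1^2s$.

\emph{Undercoverage.} We claim that $T(\widehat q)\le\alpha+\varepsilon$. This is immediate if no
grid point has $T(t)>\alpha+\varepsilon$. Otherwise let $t_-$ be the largest one, and write
$T(t_-)=\alpha+x$ with $x>\varepsilon$. Since $C_1\sqrt{sx}\le(x+C_1^2s)/2$, inequality
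\eqref{eq:uniform} at $t_-$ gives
\[
  \widehat T(t_-)\ge\alpha+x-C_1\bigl(\sqrt{\alpha s}+\sqrt{sx}+\kappa\bigr)
  \ge\alpha+\frac{x-\varepsilon}2>\alpha.
\]
Thus $\widehat q>t_-$, which proves the claim.

\emph{Overcoverage.} We claim that $Q(R\ge\widehat q)\ge\alpha-\varepsilon-2\kappa$, and may assume
that the right side is positive. Let $t_+$ be the smallest grid point with
$T(t_+)\le\alpha-\varepsilon$. By \eqref{eq:uniform} at $t_+$, every grid point $t\ge t_+$ has
$\widehat T(t)\le\alpha$. Hence $\widehat q\le t_+$.

Let $t_1$ and $t_2$ be the smallest real numbers with $T(t_1)\le\alpha-\varepsilon$ and
$T(t_2)\le\alpha-\varepsilon-2\kappa$. Minimality gives $Q(R\ge t_1)\ge\alpha-\varepsilon$ and
$Q(R\ge t_2)\ge\alpha-\varepsilon-2\kappa$. For $I=[t_1,t_2]$, inequality \eqref{eq:swap} yields
\[
  2\kappa\le Q(R\in I)\le2B\,P(R\in I)+2\calE(h).
\]
So $P(R\in I)\ge\log(1/\delta)/n$, and the grid misses $I$ with probability at most $\delta$. When
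it meets $I$, we have $\widehat q\le t_+\le t_2$, which proves the claim.

Together the claims give $\err_\alpha(\widehat q)\le\varepsilon+2\kappa\lesssim\sqrt{\alpha s}+\kappa$.
\end{proof}

\section{The corrected rate is minimax}
\label{sec:minimax}

We now include the cost of training the classifier. In this section $\rho=1/2$, $\alpha\le1/2$,
$B=(1-\gamma)/\gamma\ge2$, and $K\ge2$. An \emph{instance} for a library $\calH$ is a pair $(P,Q)$
whose Bayes posterior lies in $\calH$. The conditional law of the score is unrestricted.

\subsection{Fitting the classifier}

\begin{proposition}[End-to-end rate]
\label{prop:erm}
Let $h$ minimize empirical log loss over $\calH$ on a separate domain sample of size $n$. For a
universal constant $C$ and every instance,
\[
  \EE\,\err_\alpha(\widehat q)\le\varepsilon_n
  :=C\left(\sqrt{\frac{\alpha B}n}+\frac{B\log(Kn)}n\right).
\]
Running the rule at level $\alpha-\varepsilon_n$, or returning $+\infty$ if that level is not
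positive, gives marginal coverage at least $1-\alpha$ and expected error at most $2\varepsilon_n$.
\end{proposition}

\begin{proof}
We use the classical square-root likelihood argument \citep{wongshen}. By Markov's inequality,
the probability that $g$ has likelihood at least that of $\eta$ is at most $(\EE_MA_g)^n$.
Lemma~\ref{lem:root} gives $\EE_M(1-A_g)\ge\EE_M(1-A_g^2)/2\ge\rho\gamma\,\calE(g)/2$. A union
bound shows that, with probability at least $1-\delta$,
\[
  \calE(h)\le\frac{2\log(K/\delta)}{\rho\gamma n}\le\frac{8B\log(K/\delta)}n.
\]
We substitute this into Result~\ref{res:fast} with $\calE_*=0$. The rule does not depend on
$\delta$, so integrating the tail bound proves the first claim.

For the second, let $a=\alpha-\varepsilon_n$. If $a>0$, apply the first claim at level $a$, and use
$T(q)\le a+\err_a(q)$ and $\err_\alpha(q)\le\err_a(q)+\varepsilon_n$. If $a\le0$, then
$\err_\alpha(+\infty)=\alpha\le\varepsilon_n$.
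\end{proof}

\subsection{A hard library}

Let $k=K-1$ and
\[
  a^2=\min\left\{\frac14,\frac{B\log K}{8\alpha n}\right\},\qquad a>0.
\]
The covariate space is the cube $\{-1,1\}^k$ together with two points $\circ$ and $*$. The target
law $Q_X$ spreads mass $2\alpha$ uniformly over the cube and puts the rest at $\circ$. Set
$P^0_X=(2/B)Q_X+(1-2/B)\delta_*$. For $1\le j\le k$, obtain $P^j_X$ by multiplying the mass of each
cube point $x$ by $1+ax_j$. The $K$ ratios $w_j=\dd Q_X/\dd P^j_X$ are bounded by $B$. Their
posteriors form the library $\calH_0$.

Take $r(x,y)=y$. Off the cube, $Y$ is uniform on $[-1,0]$. At a cube point $x$, it has density
$1+\theta(x)\operatorname{sign}(y-\frac12)$ on $[0,1]$, for a function $\theta$ with
$|\theta|\le1$. The target tail depends only on the average $\bar\theta$ of $\theta$ over the cube:
\begin{equation}
  T_{\bar\theta}(t)=2\alpha\bigl(1-t+\bar\theta\min\{t,1-t\}\bigr),\qquad0\le t\le1.
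  \label{eq:tail}
\end{equation}

\begin{proposition}[Lower bound for every threshold rule]
\label{prop:lower}
Let $\widetilde q$ be any randomized function of $n$ source pairs. It may depend on $Q_X$ and
$\calH_0$. On some instance for $\calH_0$, with probability at least $1/4$,
\[
  \err_\alpha(\widetilde q)\ge\frac1{48}
  \min\left\{\alpha,\;\sqrt{\frac{\alpha B}n}+\frac{B\log K}n\right\}.
\]
\end{proposition}

\begin{proof}
The null instance has covariate law $P_X^0$ and $\theta=0$. Suppose that
$|T_0(t)-\alpha|<\alpha|\bar\theta|/3$. Then $|2t-1|<1/3$, and \eqref{eq:tail} gives
$|T_{\bar\theta}(t)-T_0(t)|>2\alpha|\bar\theta|/3$. So no threshold has error below
$\alpha|\bar\theta|/3$ under both $T_0$ and $T_{\bar\theta}$.

Consider a mixture of instances with a common $\bar\theta$. If its sample law has $\chi^2$
divergence at most one from the null sample law, their total variation is at most $1/2$. The two
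probabilities of an error of at least $\alpha|\bar\theta|/3$ then sum to at least $1/2$, and some
instance has that error with probability at least $1/4$. We use two such mixtures.

First take the single instance with covariate law $P_X^0$ and constant
$\theta=\min\{1,\sqrt{B/(8\alpha n)}\}$. The cube has source mass $4\alpha/B$, so
$\chi^2=(1+4\alpha\theta^2/B)^n-1\le e^{1/2}-1$. The resulting error is at least
$\frac19\min\{\alpha,\sqrt{\alpha B/n}\}$.

Next mix uniformly over $1\le j\le k$ the instances with covariate law $P_X^j$ and
$\theta_j(x)=ax_j/(1+ax_j)$. Here $|\theta_j|\le1$ and $\bar\theta=-a^2/(1-a^2)$. The likelihood
ratio of one pair against the null is one off the cube, and on the cube it is
\[
  L_j=1+ax_j\bigl(1+\operatorname{sign}(y-\tfrac12)\bigr).
\]
Under the null, $\EE[L_jL_l]=1+(8\alpha a^2/B)\ind\{j=l\}$. Therefore
\[
  \chi^2=\frac{(1+8\alpha a^2/B)^n-1}{k}\le\frac{K-1}k=1.
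\]
The resulting error is at least $\alpha a^2/3\ge\frac1{24}\min\{\alpha,B\log K/n\}$. The larger of
the two errors is at least the stated bound.
\end{proof}

\begin{proposition}[Lower bound for reweighting]
\label{prop:plugin}
Let $K\ge18$. Select $h\in\calH_0$ by any rule that sees $n$ source covariates and knows $Q_X$.
Form $\calC_{\widehat w_h}$ from an independent calibration sample whose size tends to infinity.
On some instance for $\calH_0$, the limiting marginal miscoverage is at least
\[
  \alpha+\frac1{18}\min\left\{\alpha,\sqrt{\frac{\alpha B\log K}n}\right\}.
\]
\end{proposition}

\begin{proof}
Let $\widehat\jmath$ be the selected index. The likelihood ratio of $(P_X^j)^n$ against $(P_X^0)^n$
has second moment $(1+4\alpha a^2/B)^n\le\sqrt K$. Two applications of Cauchy--Schwarz give
\[
  \frac1k\sum_{j=1}^k\PP_j(\widehat\jmath=j)
  \le\frac1k\sum_{j=1}^k\sqrt{\sqrt K\,\PP_0(\widehat\jmath=j)}
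  \le\sqrt{\frac{\sqrt K}{K-1}}\le\frac12.
\]
Fix $j\ge1$ with $\PP_j(\widehat\jmath\ne j)\ge1/2$, and take $\theta(x)=-x_j$. The target tail is
$T_0$. If $\widehat\jmath=j$, the miscoverage tends to $\alpha$.

Suppose that $\widehat\jmath=l\ne j$. Under the normalization of $w_lP^j_X$, the cube has mass
$2\alpha m$ with $1\le m\le(1-a^2)^{-1}$, and $x_j$ has conditional mean $a$ on the cube. The
reweighted score tail on $[0,1/2]$ is thus $2\alpha m(1-(1+a)t)$. It is strictly decreasing and
equals $\alpha$ at
\[
  t^*=\frac{1-1/(2m)}{1+a}\le\frac{1+a^2}{2(1+a)}<\frac12.
\]
The conformal threshold converges almost surely to $t^*$. Since $a\le1/2$,
\[
  T_0(t^*)\ge\alpha\left(1+\frac{a(1-a)}{1+a}\right)\ge\alpha\left(1+\frac a3\right).
\]
Averaging over $\widehat\jmath$ leaves an excess of at least $\alpha a/6$, which gives the claim.
\end{proof}

Let $\mathfrak M_n$ be the supremum, over scores and libraries of $K$ classifiers, of the minimax
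expected error. The minimum is over threshold rules that see $4n$ source pairs and $2n$ target
covariates, and the maximum is over instances. These data suffice to simulate the domain sample
in Proposition~\ref{prop:erm}, and the threshold $+\infty$ has error $\alpha$.
Proposition~\ref{prop:erm}, and Proposition~\ref{prop:lower} with $4n$ in place of $n$, give our
last result.

\begin{result}[Minimax calibration rate]
\label{res:minimax}
There are universal constants $c_0,C_0>0$ such that
\[
  c_0\min\left\{\alpha,\sqrt{\frac{\alpha B}n}+\frac{B\log K}n\right\}
  \le\mathfrak M_n\le
  C_0\min\left\{\alpha,\sqrt{\frac{\alpha B}n}+\frac{B\log(Kn)}n\right\}.
\]
The two sides agree up to a universal factor whenever $\alpha n\ge B\log^2n$ or $K\ge n$.
\end{result}

\section{Relation to prior work}
\label{sec:related}

\paragraph{Conformal inference with estimated weights.}
\citet{leicandes} bound the coverage loss by half the $L^1$ error of the normalized weights, and
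\citet{mittal} connect that error to classifier regret. \citet{wanggoel} give two-sided
training-conditional guarantees for clipped ratios learned over general classes, with unlabeled
sample sizes that include a term of order $B^4/\varepsilon^4$ for error $\varepsilon$. For a finite
class containing a bounded true ratio, Proposition~\ref{prop:erm} needs
$n\gtrsim\alpha B/\varepsilon^2+B\log(Kn)/\varepsilon$. For a known ratio, \citet{pournaderiA}
proves upper and lower bounds of worst-case order $\sqrt{\alpha B/n}$, and treats estimated ratios
through an additive first-order penalty. The first term of Result~\ref{res:minimax} is that rate;
see also \citet{isaev}. \citet{pournaderiB} derives limit laws under parametric ratio models.

\paragraph{Regret and divergence bounds.}
\citet{menon} express classifier regret as a Bregman divergence between ratios, and \citet{adil}
use logistic regret to obtain guarantees under covariate shift. Reducing worst-case coverage to a
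two-cell problem, as in \eqref{eq:jensen}, follows the treatment of $f$-divergence balls by
\citet{cauchois}. Regret also depends on the source law and on the scale of the weights.
Propositions~\ref{prop:necessary} and~\ref{prop:attain} optimize over both.

\paragraph{Debiased estimation.}
Equation~\eqref{eq:That} has the augmented inverse-weighting form of \citet{robins94}.
\citet{qiu} and \citet{yang} use that form for prediction sets, where the second-order gain comes
from consistently estimating the conditional score law. \citet{wangshah} obtain root-$n$ treatment
effect estimates from a sparse logistic propensity model and an arbitrary outcome regression.
\citet{guetal} establish the optimal rate
$n^{-1/2}+\text{approximation error}+(\text{stochastic error})^2$ in the partial linear model when
only one nuisance is learnable, and study related linear functionals; \citet{gu} refines that
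theory. The principle behind Result~\ref{res:fast} belongs to these papers. To our knowledge, the
finite-sample guarantee for a calibration threshold, its expression through log-loss regret, and
the sharp joint dependence on $\alpha$, $B$, and $K$ are new. Perturbing two nuisances together,
as in Proposition~\ref{prop:lower}, follows \citet{robins09}.

\paragraph{Forecasting against tests.}
Choosing forecasts so that a set of tests cannot gain weight is defensive forecasting
\citep{vovk}. Our imputations satisfy a form of outcome indistinguishability \citep{dwork}, and
\citet{kim} showed that passing tests built from candidate ratios transfers estimates across
populations. The online-to-batch step is as in \citet{guptaetal}, and the multiplicative update is
the Prod rule of \citet{cesa}. Lemma~\ref{lem:impute} centers the tests at the fitted weight, so
that the second-order term of Prod becomes the squared ratio error.

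\section{Discussion}

A classifier's error harms coverage when it lines up with the score tail. Covariates alone do not
reveal that alignment, and Result~\ref{res:exact} measures its worst effect. Source scores do
reveal it, along each direction in which the library says the classifier might be wrong. Using
them changes the price of learning the ratio from $\sqrt{\alpha B\log K/n}$ to $B\log K/n$. Once
$\alpha n\ge B\log^2(Kn)$, calibration with a learned ratio has the same worst-case rate as
calibration with the true one.

\section{Limitations}

All results assume a shared conditional law and $Q_X\ll P_X$. Exactness in Result~\ref{res:exact}
is over all calibration sizes and over classifiers clipped from above. The corrected rule takes
time polynomial in $K$, and its constants are not optimized. An infinite class must first be
replaced by a finite cover, whose error enters through $\calE_*$. The minimax statement concerns a
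single threshold for a fixed score, and leaves at most a logarithmic gap when
$B<\alpha n<B\log^2n$. We report no new experiments.

\section*{Disclosure}

This paper was written by a large language model. Its proofs have not been machine-checked.

\appendix

\section{Clipping on both sides}
\label{app:clip}

Let $\rho=1/2$ and $\gamma\le1/2$. The covariate space consists of two copies of $[0,1]$, and the
score is the position within a copy. The first copy has source mass $\gamma$, target mass
$1-\gamma$, and $h=1-\gamma$. The second has source mass $1-\gamma$, target mass $\gamma$, and
$h=\gamma$. Both laws are uniform within each copy, with one exception. On the first copy, the
target spreads a fraction $\alpha+x$ of its mass uniformly over $(1-\alpha,1]$ and the rest
uniformly over $[0,1-\alpha]$.

The reweighted score law is uniform, so the miscoverage tends to $\alpha+(1-\gamma)x$. The second
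copy has $h=\eta$ and contributes no regret. By \eqref{eq:id1} and $\Lambda(1,c)=0$,
\[
  \frac{\Delta_{\log}(h)}\rho
  =(1-\gamma)\min_\nu\{\kl(\alpha+x\|\nu)+c\kl(\alpha\|\nu)\}
  =(1+o(1))\frac{\gamma(1-\gamma)x^2}{2\alpha(1-\alpha)}
\]
as $x\downarrow0$. The limiting coverage loss is therefore
\[
  (1+o(1))\sqrt{1-\gamma}\,\sqrt{\frac{2\alpha(1-\alpha)\Delta_{\log}(h)}{\rho\gamma}}.
\]
At $\gamma=0.05$, this is within 2.6\% of the leading term in \eqref{eq:expansion}.

\section{Proof of the maximal inequality}
\label{app:maximal}

We prove Lemma~\ref{lem:maximal}. Draw independent uniform indices $I_i\in\{1,\dots,m\}$, and put
$\widetilde S_i=S_{I_i}(O_i)$ and $\widetilde V_i=V(O_i)\ind\{\widetilde S_i>t_0\}$. For $t\ge t_0$,
\[
  F_t(O_i)=\EE\bigl[\widetilde V_i\ind\{\widetilde S_i>t\}\mid O_i\bigr],
  \qquad
  \EE\widetilde V_i^2\le\omega:=B\,\EE F_{t_0}.
\]
Let $\Xi$ be $n$ times the maximum in the lemma, and let $\epsilon_i$ be independent uniform signs.
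Conditional Jensen and symmetrization give, for $\lambda>0$,
\[
  \EE e^{\lambda\Xi/2}
  \le\EE\exp\Bigl(\lambda\max_t\Bigl|\sum_i\epsilon_i\widetilde V_i\ind\{\widetilde S_i>t\}\Bigr|\Bigr).
\]
Condition on everything except the signs, and sort the terms by decreasing $\widetilde S_i$. The
sums become partial sums $U_j$ of independent symmetric variables. L\'evy's inequality states that
$\PP(\max_j|U_j|>x)\le2\PP(|U_n|>x)$ \citep{ledoux}. Since $\cosh x\le1+x^2$ for $|x|\le1$, we
obtain, for $\lambda\le1/B$,
\[
  \EE e^{\lambda\Xi/2}\le2\,\EE e^{\lambda|U_n|}
  \le4\bigl(\EE\cosh(\lambda\widetilde V_1)\bigr)^n\le4e^{n\lambda^2\omega}.
\]
Write $\ell=\log(4/\delta)$. By Markov's inequality, $\Xi\le2n\lambda\omega+2\ell/\lambda$ with
probability at least $1-\delta$. The choice $\lambda=\min\{1/B,\sqrt{\ell/(n\omega)}\}$ gives
$\Xi\le4\sqrt{n\omega\ell}+2B\ell$, as required. \qed

\end{document}
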